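# Learning Variable-Horizon NMPC with Polynomial Accuracy and Data: A Smoothed Analysis in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for neural approximations of nonlinear model predictive control (NMPC) usually require incremental stabilizability, or an approximation error that is exponentially small in the horizon. They also leave open whether a continuous network can attain that error. This paper removes both obstacles for typical problems of fixed dimension. The plant is any $C^3$ map with a full-rank Jacobian in state and input and a stabilizable linearization at the origin. The controller is a nominal variable-horizon NMPC with smooth constraint penalties. The plant and the stage cost receive a small smooth random perturbation, drawn once. With high probability, for all initial states in a sublevel set of the optimal cost except a set of small volume, the optimal trajectory is unique and uniformly controllable, and the NMPC law is Lipschitz in a tube around it. All constants are polynomial in the horizon and in the inverses of the perturbation size, the constraint margin, and the exceptional probability and volume. Hence an inverse-polynomial error preserves constraint satisfaction and stability from these states, and one ReLU network built from polynomially many optimally labelled samples attains it. Without the perturbation, every feedback law may need exponentially small errors.

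**Keywords:** Model predictive control; Neural networks; Nonlinear systems; Inherent robustness; Smoothed analysis

## 1 Introduction

Replacing the optimizer of an NMPC scheme by a neural network makes the controller cheap to evaluate. The usual route to a guarantee is to design an NMPC that tolerates a prescribed input error, and then to alternate training and statistical verification until that error is met [1, 2].

The first difficulty is the size of the admissible error. Tube designs assume incremental stabilizability [2]. Yu et al. [1] and Alsmeier et al. [3] avoid this assumption through Lipschitz constraint tightening, but their tolerance decays exponentially with the horizon when the Lipschitz constant exceeds one. Other schemes need a feasible fallback plan [4] or online optimization [5]. Nominal NMPC is inherently robust under suitable conditions [7], with horizon-uniform bounds in [9], yet it can also have no robustness at all [8].

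The second difficulty is termination. Networks are continuous, whereas NMPC laws need not be. The complexity bound in [6] assumes that the law belongs to a reproducing kernel Hilbert space. The certificate in [3] assumes constraint qualifications and second-order conditions. It also needs training points inside regularity neighborhoods whose size is not bounded below.

This paper treats both difficulties by smoothed analysis [10]. Fix the dimensions, take any plant satisfying Assumptions 1 and 2, and perturb it and the stage cost by a random field of size $\sigma$. Consider the penalized variable-horizon NMPC of Section 2.1, designed for horizon $N_p$ and constraint margin $\eta$. With probability $1-\delta$, outside a set of initial states of volume $\delta$, the following hold with constants polynomial in $N_p/(\sigma\eta\delta)$:

- (i) The optimal trajectory is unique and uniformly controllable, and the globally optimal law is Lipschitz around it (Theorem 2).
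- (ii) The nominal NMPC tolerates inverse-polynomial errors, without a tube controller or min–max optimization (Theorem 3).
- (iii) A single continuous network of polynomial size, built from uniform samples, meets the closed-loop error test of [1] (Theorem 4).

The perturbation cannot be omitted (Theorem 5).

The closest structural results are qualitative. They concern generic optimality conditions [11], singular trajectories and uniqueness for generic continuous-time problems [12, 13], and regular inputs of generic semilinear systems [14]. To my knowledge, no polynomial dependence on the horizon was known. The proofs borrow jet counting from [12, 15], second-order openness from [16], the shortening of pseudo-orbits from [17], isolation by random costs from [18, 19], and classical sensitivity analysis from [20].

Section 2 states the problem, and Section 3 proves the positive results. Section 4 gives two examples, and Section 5 concludes.

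### 1.1 Notations and Basic Definitions

Write $z=(x,u)\in\mathbb R^n\times\mathbb R^m$, with $m\ge1$ and $d=n+m$. The Euclidean norm is $|\cdot|$, the closed ball of radius $t$ is $\mathcal B(t)$, and $\mathrm{sv}_j$ is the $j$th largest singular value. Put
$$L=6n^2,\qquad \kappa=\frac1{16\sqrt n},\qquad \mathcal C(a)=\{y:a^\top y\ge\kappa|y|\}\quad(|a|=1).$$
If $a^\top y\ge2\kappa|y|$ and $|y'|\le\kappa|y|/2$, then $y+y'\in\mathcal C(a)$.

Positive constants $C,c$ may change from line to line. They depend only on the *fixed data* introduced below: the dimensions, the constraint sets, the weights, the terminal gain, and $M,r,\varphi$. A number is *moderate* if it is at most $(\sigma\omega\delta)^{-C}$, where $\sigma,\omega,\delta\in(0,1/2]$ are the parameters of Section 2.

The inverse function theorem is used in the following form, which follows from the contraction principle. Suppose that $D\Gamma$ is $\Lambda$-Lipschitz and $D\Gamma(0)$ has a right inverse of norm at most $1/\lambda$. Then every $y$ with $|y-\Gamma(0)|\le\lambda^2/(4\Lambda)$ has a preimage of norm at most $2|y-\Gamma(0)|/\lambda$.

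## 2 Problem Statement

### 2.1 Nonlinear Model Predictive Control

Consider the system $x_{k+1}=f(x_k,u_k)$ with compact constraint sets $\mathcal X$ and $\mathcal U$, not necessarily convex. Let $\mathcal Z=\mathcal Z_x\times\mathcal Z_u$ be a closed cube containing $(\mathcal X\times\mathcal U)+\mathcal B(1)$. The plant $f$ and the stage cost $l$ are perturbations of given maps $f_0$ and $l_0$.

**Assumption 1.** On $\mathcal Z$, $\|f_0\|_{C^3}\le M$ and $\mathrm{sv}_n([\partial_xf_0\ \ \partial_uf_0])\ge1/M$.

The rank condition holds whenever $\partial_xf_0$ is invertible, as it is for sampled differential equations. It requires no control authority.

**Assumption 2.** $f_0(0,0)=0$. The set $\mathcal X_f=\{x^\top Px\le\alpha\}\subseteq\mathcal X$, with $P\succ0$ and $\alpha>0$, satisfies $K\mathcal X_f\subseteq\mathcal U$. On $\mathcal X_f$, the map $x\mapsto f_0(x,Kx)$ has Lipschitz constant at most $1-1/M$ in the $P$-norm.

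Such terminal ingredients exist if the origin is an interior equilibrium with a stabilizable linearization.

**Assumption 3.** There are numbers $0<\omega\le\bar J$ such that:

1. $\|l_0\|_{C^3}\le1$, $\|V_f\|_{C^3}\le1$, $l_0\ge\omega$ and $V_f\ge0$;
2. $l_0(z)\ge3\bar J$ unless $z+\mathcal B(\omega)\subseteq\mathcal X\times\mathcal U$;
3. $V_f(x)\ge3\bar J$ unless $x+\mathcal B(\omega)\subseteq\mathcal X_f$.

As in dual-mode NMPC [21], the horizon is a decision variable.

**Problem 1.** For $x\in\mathcal Z_x$, minimize
$$J(\boldsymbol z)=\sum_{k=0}^{N-1}l(z_k)+V_f(x_N)$$
over $N\ge0$ and $\boldsymbol z=(z_0,\dots,z_{N-1},x_N)\in\mathcal Z^N\times\mathcal Z_x$, subject to $x_0=x$ and $x_{k+1}=f(z_k)$.

Let $V(x)$ be the optimal value. The region of operation is $\mathcal F=\{V\le\bar J\}$.

**Remark 1 (Relation to the standard formulation).** Given weights $Q,R$, a horizon $N_p$ and a margin $\eta\le1$, take
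$$l_0=\omega(1+\|x\|_Q^2+\|u\|_R^2)+3\bar J\chi,\qquad V_f=\omega\|x\|_P^2+3\bar J\chi_f .$$
Here $\chi$ and $\chi_f$ are cutoffs with values in $[0,1]$ and $C^3$ norm at most $C\eta^{-3}$. They vanish where the respective constraint holds with margin $\eta$, and equal one where it does not hold with margin $\eta/2$.

With $\omega=c\eta^3/N_p$ and $\bar J=C\omega N_p$, Assumption 3 holds. Moreover, $\mathcal F$ contains every state that is feasible, with margin $\eta$, for the usual horizon-$N_p$ NMPC of $f$. Moderate numbers are then polynomial in $N_p/(\sigma\eta\delta)$.

### 2.2 The Random Perturbation

Fix any integer $r\ge3$. Let $\varphi:\mathbb R^d\to[0,1]$ be smooth, supported in $(-1,1)^d$, and equal to one on $[-\frac12,\frac12]^d$. Define
$$\xi(z)=\sum_{\rho\in\{1/2,1/4,\dots\}}\rho^{r+1}\sum_{i\in\mathbb Z^d}\varphi(z/\rho-i)\,P_{\rho,i}(z/\rho-i).$$
The maps $P_{\rho,i}:\mathbb R^d\to\mathbb R^{n+1}$ are quadratic polynomials whose coefficients are independent and uniform on $[-1,1]$. Thus $\|\xi\|_{C^r}\le C$ always. Writing $\xi=(\xi^f,\xi^l)$, set
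$$f=f_0+\sigma\xi^f,\qquad l=l_0+\sigma\omega\,\xi^l .$$
The field is drawn once. The resulting $f$ is the true, time-invariant plant, and it is known to the designer.

Throughout, $\sigma\le c$. Then $f$ satisfies Assumption 1 with $2M$ in place of $M$, and $|l-l_0|\le\omega/2$. Both facts persist if the coefficients range over $[-3,3]$. The map $f(x,Kx)$ contracts $\mathcal X_f$ into itself, with a fixed point $x_e$ satisfying $|x_e|\le C\sigma$.

Since $V\le V_f\le1$, minimizers exist and have length $N\le2/\omega$. Every sequence of cost at most $2\bar J$ obeys this length bound. It also satisfies the state, input and terminal constraints with margin $\omega$.

### 2.3 The Approximation Error

Let $\boldsymbol u^*(x)$ be the input sequence of any global minimizer, padded with zeros to length $\lfloor2/\omega\rfloor$. A network output $\boldsymbol u^{\rm nn}(x)$ has error $\max_i|u^{\rm nn}_i(x)-u_i^*(x)|$. As in [1], it is applied through the dual-mode law
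$$u(x)=\begin{cases}u_0^{\rm nn}(x),&x\notin\mathcal X_f,\\ Kx,&x\in\mathcal X_f.\end{cases}\tag{1}$$

The *defects* of a sequence $\boldsymbol z$, relative to an initial state $x$, are $w_0=x-x_0$ and $w_k=f(z_{k-1})-x_k$. If all have norm at most $\varepsilon$, then $\boldsymbol z$ is an *$\varepsilon$-chain* from $x$. Let $V_\varepsilon(x)$ be the least cost of such a chain. An $\varepsilon$-chain of cost at most $V(x)+\varepsilon$ is called *$\varepsilon$-optimal*.

### 2.4 The General Idea

The perturbation does not remove trajectories with uncontrollable linearization. It does ensure that over $L$ steps at most one direction is lost, and that this direction is recovered on one side at second order.

On an optimal chain, nearby visits must agree on this side, since otherwise there is a cheaper shortcut. A single smooth change of the plant can therefore turn the whole chain into a trajectory. Averaging over such changes shows that $V-V_\varepsilon$ is typically of order $\varepsilon$.

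A nearly uncontrollable piece of an optimal trajectory would allow a saving of order $\sqrt\varepsilon$. Typical optimal trajectories thus contain no such piece.

## 3 Learning the NMPC

Assumptions 1–3 and $\sigma\le c$ are in force throughout this section.

### 3.1 Short Windows of the Perturbed Plant

A *window* consists of $L$ consecutive points $z_k,\dots,z_{k+L-1}$. It is an *$\varepsilon$-window* if its $L-1$ inner defects have norm at most $\varepsilon$.

Vary the inputs of a window while keeping its first state and its defects fixed. Let $G\in\mathbb R^{n\times mL}$ and $H$ be the first and second derivatives of the end state. Let $g$ be the gradient of the summed stage costs. Thus $G$ is the controllability matrix of the linearization.

Let $\mathcal D$ be the set of pairs $(G,H)$ for which either

- $\operatorname{rank}G\le n-2$, or
- $\operatorname{rank}G=n-1$ and $p^\top H(v,v)=0$ for all $v\in\ker G$, where $p\neq0$ and $p^\top G=0$.

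This set is semialgebraic. It is closed, because kernels vary continuously at constant rank. Distances to it are measured in the norm $\max\{\|G\|,\sup_{|v|=1}|H(v,v)|\}$.

A *jet* lists a point $z\in\mathcal Z$ and possible values of $(f,l)$ and of their first two derivatives there. Write $y,A,B$ for the entries representing $f,\partial_xf,\partial_uf$. Let $\mathcal K$ be the compact semialgebraic set of jets with entries bounded by $C$ and $\mathrm{sv}_n([A\ B])\ge1/(2M)$.

A window may visit a point repeatedly. Describe the repetitions by a surjection $\pi:\{0,\dots,L-1\}\to\{1,\dots,E\}$, whose values are called *letters*. A tuple in $\mathcal K^E$ is *linked* if $y_{\pi(k)}=x_{\pi(k+1)}$ for all $k\le L-2$. The chain rule assigns $(G,H,g)$ to every tuple by polynomial formulas.

**Lemma 1 (Codimension).** (a) The linked tuples with $(G,H)\in\mathcal D$ have codimension greater than $dE$.

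(b) If $E=L$, the same holds for the linked tuples with $\operatorname{rank}\left[\begin{smallmatrix}G\\ g\end{smallmatrix}\right]\le n-1$.

*Proof.* The linking equations involve only points and values, and the other conditions involve only derivatives. Their codimensions therefore add.

*Linking.* The equations determine $y_e$ for each letter occurring before position $L-1$. This gives codimension at least $n(E-1)$, and at least $nE$ if the last letter is repeated. If the last letter is not repeated but another is, consider the last position holding a repeated letter. That letter has two different successors, whose states must agree. So the codimension is at least $nE$ whenever $E<L$.

For (a), it remains to find codimension $mE+n+1$ among the derivatives if $E\ge4n$, and $mE+1$ if $E<4n$.

*First derivatives.* Given $p\ne0$, put $p_L=p$ and $p_k=A_{\pi(k)}^\top p_{k+1}$. Then
$$p^\top G=0\iff p_{k+1}^\top B_{\pi(k)}=0\ \text{ for all }k.\tag{2}$$
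Replacing $A_e$ by $A_e+B_eF_e$ preserves (2) and, when (2) holds, the vectors $p_k$. Some rational $F_e$ makes this matrix invertible. In counting solutions of (2), we may therefore assume that all $A_e$ are invertible. In particular, $p_k\ne0$, and independent solutions stay independent at all times.

For fixed $p$, condition (2) has codimension at least $mE$. We claim that it has codimension at least $mE+n-1$ if $E<4n$.

In that case some letter $e$ occurs more than $n$ times. List its positions as $k_1>k_2>\cdots$ and put $q_i=p_{k_i+1}$. Then $q_{i+1}=T_iA_e^\top q_i$, where $q_1$ and the invertible matrices $T_i$ do not depend on $A_e$. Let $j\le n$ be the first index with $q_{j+1}\in\operatorname{span}(q_1,\dots,q_j)$.

Given $j$ and the other matrices, $A_e^\top$ is determined by $q_2,\dots,q_{j+1}$ and its values on a complement of this span. These are $n(j-1)+j+n(n-j)=n^2-(n-j)$ parameters. Moreover, $B_e$ satisfies $mj$ independent equations. The codimension is thus at least $(n-j)+mj+m(E-1)\ge mE+n-1$.

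*Second derivatives.* Fix first derivatives with $\operatorname{rank}G=n-1$ and $p^\top G=0$. Let $h_e\in\mathbb R^n$ be the second derivative of $f$ in the first input coordinate, and fix all other second derivatives. The vectors $h_e$ contribute
$$\sum_k(p_{k+1}^\top h_{\pi(k)})\,v_{k,1}^2\tag{3}$$
to $p^\top H(v,v)$. The degenerate choices of $(h_e)$, if any, form an affine space.

On its direction space, the diagonal form (3) vanishes on a subspace of codimension $n-1$, so it has rank at most $2n-2$. A generic direction then shows that all but $2n-2$ of the functionals $p_{k+1}^\top h_{\pi(k)}$ vanish on the whole direction space. Functionals of different letters are independent. Hence the codimension is at least $\max\{1,E-2n+2\}$.

*Conclusion of (a).* For rank $n-1$, add the two counts and subtract $n-1$ for the choice of $p$. The result is at least $mE+n+3$ if $E\ge4n$, and at least $mE+1$ otherwise.

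For smaller rank and $E\ge4n$, two independent solutions of (2) give codimension at least $2mE-2n\ge mE+n+1$. For smaller rank and $E<4n$, choose a unit $p$ whose first coordinate is zero. It has $n-2$ parameters, which leaves codimension at least $mE+1$.

*Part (b).* Append the accumulated cost to the state. The augmented system has a full-rank Jacobian and two independent solutions of (2). They impose $2m$ equations on each pair $(B,\partial_ul)$. The total codimension is at least $n(L-1)+2mL-2(n+1)>dL$. ∎

**Lemma 2 (Nondegenerate Windows).** There are a constant $a_1\ge2$ and a number $s\in(0,1)$, with $1/s$ moderate, such that:

(a) With probability at least $1-\delta$, every $s$-window satisfies $\operatorname{dist}((G,H),\mathcal D)\ge s$.

(b) For each fixed $\tau\in(0,s]$, with probability at least $1-\delta$, every $\tau^{a_1}$-window whose points are pairwise more than $\tau$ apart satisfies $\mathrm{sv}_n\left[\begin{smallmatrix}G\\ g\end{smallmatrix}\right]\ge\tau^{a_1}$.

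*Proof.* Let $\Sigma$ be one of the finitely many sets in Lemma 1. It is the zero set of a continuous semialgebraic function $\mathcal R$ on $\mathcal K^E$: the sum of the linking errors and the quantity to be bounded below.

If $\Sigma$ is empty, then $\mathcal R\ge c$. Otherwise the Łojasiewicz inequality [22] gives $\operatorname{dist}(\cdot,\Sigma)\le C\mathcal R^{c}$. Let $d+\nu$ be the dimension of the jet space, so that $\dim\Sigma\le\nu E-1$. A bounded semialgebraic set of dimension $k$ is covered by $O(h^{-k})$ balls of radius $h$ [23]. Hence $Ch^{1-\nu E}$ such balls, centered in $\Sigma$, cover $\Sigma$.

For $\tau\le c$ put $h=\tau^{(r+1)\nu L+1}$. Choose $a_1$ so that $\mathcal R\le C\tau^{a_1}$ implies $\operatorname{dist}(\cdot,\Sigma)\le h$. Suppose that the jets of $(f,l)$ at some $\tau$-separated points have $\mathcal R\le C\tau^{a_1}$. Then some ball center has $\tau/2$-separated base points. By the $C^3$ bound, the jets of $(f,l)$ at those base points are within $Ch$ of that center.

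At a dyadic scale $\rho\in[c\tau,2c\tau]$, each base point has a bump that equals one there and vanishes near the other base points. Condition on all remaining coefficients. The $E$ jets are then independent, with densities at most $C(\sigma\omega\tau^{r+1})^{-\nu}$. A union bound over the balls gives
$$\mathbb P\big(\mathcal R\le C\tau^{a_1}\text{ at some }\tau\text{-separated points}\big)\le Ch(\sigma\omega\tau^{r+1})^{-\nu E}\le C\tau(\sigma\omega)^{-\nu L}.\tag{4}$$

Put $\tau_0=c\delta(\sigma\omega)^{\nu L}$, $\tau_{j+1}=\tau_j^{a_1}$ and $s=\tau_{L^2}$. Part (b) follows from (4).

Now take a window violating (a). For some $j<L^2$, none of its pairwise distances lies in $(\tau_{j+1},\tau_j]$. Being within $\tau_{j+1}$ is then an equivalence relation on its points. Replacing each point by a representative gives a pattern $\pi$ and $\tau_j$-separated points with $\mathcal R\le C\tau_j^{a_1}$. Summing (4) over $j$ and $\pi$ proves (a). ∎

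Let $\mathcal N$ be the event in Lemma 2(a). Put $\beta=cs^2\omega$, with $c$ small compared with the constant $c_0$ below.

**Lemma 3 (Defect Correction).** There is a constant $c_0$ with the following property. Suppose that $\mathcal N$ holds and that $\boldsymbol z$ is an $s$-chain of cost at most $2\bar J$. Then there are unit vectors $a_k$ $(L\le k\le N)$ and $b_k$ $(0\le k\le N)$ for which the following holds.

Let $\|f'-f\|_{C^3}\le\beta$, let $\hat{\boldsymbol z}$ be entrywise within $c_0s^2$ of $\boldsymbol z$, and let $|y|\le\beta^4$. Measure defects with respect to $f'$.

(a) If $y\in\mathcal C(a_k)$, one can add $y$ to the defect at time $k$ by changing $\hat u_{k-L},\hat z_{k-L+1},\dots,\hat z_{k-1}$.

(b) If $y\in\mathcal C(b_k)$, one can subtract $y$ from that defect by changing $\hat z_k,\dots,\hat z_{k+L-1}$, or all entries from time $k$ on if $k>N-L$.

In both cases the other defects are unchanged, each entry moves by at most $C\beta$, and the cost increases by at most $C|y|/\beta^2$.

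*Proof.* (a) Let $(G_0,H_0)$ belong to the window $z_{k-L},\dots,z_{k-1}$. Add $v$ to the inputs of the corresponding window of $\hat{\boldsymbol z}$, and let $\Gamma(v)$ be the change in its end state. The derivatives $(G,H)$ of $\Gamma$ at zero are within $Cc_0s^2$ of $(G_0,H_0)$, and its third derivatives are bounded.

We solve $\Gamma(v)=y$ under the weaker conditions $|y|\le\beta^3$ and $a_k^\top y\ge\kappa'|y|$. Here $\kappa'\le\kappa$ is the constant needed in (b). Choose a small constant $c_1$, and then $c_0$ much smaller than $c_1$.

If $\mathrm{sv}_n(G_0)\ge c_1s^2$, the inverse function theorem gives a solution with $|v|\le C|y|/s^2$ for every direction of $y$. Any $a_k$ will do.

Otherwise let $p$ be the last left singular vector of $G_0$, and let $\Pi=I-pp^\top$. Since $(G_0,H_0)$ is at distance at least $s$ from $\mathcal D$, we have $\mathrm{sv}_{n-1}(G_0)\ge s$ when $n>1$. There is also a unit $v_0\in\ker\Pi G_0$ with $|p^\top H_0(v_0,v_0)|\ge s$. If there were none, replacing $G_0$ by $\Pi G_0$ and removing this restricted form from $H_0$ would reach $\mathcal D$ in distance less than $s$. Choose the sign of $p$ to make this value positive, and set $a_k=p$.

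The map $\Pi G$ has a right inverse $S$ on $p^\perp$ with $\|S\|\le2/s$. Put $v_1=\pm(v_0-S\Pi Gv_0)$, with the sign chosen so that $\lambda:=p^\top Gv_1\ge0$. Then
$$\Pi Gv_1=0,\qquad|v_1|\le2,\qquad h:=\tfrac12p^\top H(v_1,v_1)\ge s/4.$$

For $|t|\le\beta/4$, the contraction $\zeta\mapsto\zeta-\Pi\Gamma(tv_1+S\zeta)+\Pi y$ gives a continuous curve $v(t)=tv_1+S\zeta(t)$ with
$$\Pi\Gamma(v(t))=\Pi y,\qquad |S\zeta(t)|\le C(|y|+t^2)/s\le\beta/2.$$
On $\mathcal B(\beta)$ we have $|p^\top D\Gamma|\le2c_1s^2$. Taylor's formula shows that $\psi(t)=p^\top\Gamma(v(t))$ satisfies
$$|\psi(t)-\lambda t-ht^2|\le\kappa'|y|+ht^2/2.\tag{5}$$
The cost increases by at most
$$\gamma t+C(|y|+t^2)/s,\tag{6}$$
where $\gamma$ is its derivative along $v_1$, so that $|\gamma|\le C$.

By (5), $\psi(0)\le p^\top y\le\psi(\beta/4)$. Hence $\psi(t)=p^\top y$ has a root $t\ge0$, and this root satisfies $\lambda t+ht^2/2\le2|y|$. If $\gamma\le\lambda/\beta^2$, then (6) is at most $C|y|/\beta^2$ there.

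If instead $\gamma>\lambda/\beta^2$, then $\lambda\le C\beta^2$, and (5) gives $\psi(-\beta/4)\ge p^\top y$. So there is a root $t\le0$, and it satisfies $ht^2/2\le\lambda|t|+2|y|$. At this root, (6) is at most
$$-\gamma|t|+C(\lambda|t|+|y|)/s^2\le C|y|/s^2 .$$

(b) Move $\hat x_k$ by $y$ and propagate the change with the same inputs and defects. If $k>N-L$, this finishes the proof for any $b_k$. Otherwise the end state of the window must be restored by a displacement $y'$ with $|y'|\le C|y|$. In the first case of (a), every such $y'$ is allowed.

In the second case, let $\Phi$ be the derivative of the end state with respect to the first state, along $\boldsymbol z$. Assumption 1 gives $\mathrm{sv}_n([\Phi\ G_0])\ge c$, so $|\Phi^\top p|\ge c$. Put $b_k=-\Phi^\top p/|\Phi^\top p|$. Since $|y'+\Phi y|\le Cc_0|y|$, the condition $y\in\mathcal C(b_k)$ implies $p^\top y'\ge\kappa'|y'|$, with $\kappa'$ depending only on $M,n,m$. The construction in (a) then applies. ∎

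### 3.2 Sensitivity of the Optimal Cost

Fix a dyadic $\rho\in[\beta^5/2,\beta^5]$ and put $t_{\max}=\sigma\rho^{d+r+1}$. Let $\varphi_1,\dots,\varphi_D$ be the bumps of scale $\rho$ that meet $\mathcal Z$, so that $D\le C\rho^{-d}$.

**Lemma 4 (Realizing a Chain).** There is a constant $C_1$ with the following property. Suppose that $\mathcal N$ holds, $0<\varepsilon\le\kappa t_{\max}/2$, and $V_\varepsilon(x)\le2\bar J$. Then there are signed coordinate vectors $v_0,\dots,v_D\in\mathbb R^n$ such that, for all $t_i\in[2\varepsilon/\kappa,t_{\max}]$, the value function $V'$ of the plant $f'=f+\sum_{i=1}^Dt_i\varphi_iv_i$ satisfies
$$V'(x+C_1\bar t\,v_0)\le V_\varepsilon(x)+\bar t/\rho,\qquad \bar t=\sum_{i=1}^Dt_i .$$

*Proof.* Take an $\varepsilon$-chain $\boldsymbol z$ of least cost, with vectors $a_k,b_k$ from Lemma 3. A time $k\ge L$ *visits* bump $i$ if $\varphi_i(z_{k-1})>0$. We first show that
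$$|a_k+b_{k'}|<4\kappa\quad\text{whenever $k<k'$ visit the same bump.}\tag{7}$$

Suppose not, and let $y$ point along $a_k+b_{k'}$ with $|y|=\beta^4/2$. Its inner product with each of these two vectors is at least $2\kappa|y|$. The vector $w=f(z_{k-1})-x_{k'}$ has norm at most $C\rho$. Hence $y\in\mathcal C(a_k)$ and $y+w\in\mathcal C(b_{k'})$.

Apply Lemma 3(a) at $k$ with $y$, and Lemma 3(b) at $k'$ with $y+w$. The new point $z_{k-1}$ maps exactly to the new state $x_{k'}$. Deleting the steps $k,\dots,k'-1$ gives an $\varepsilon$-chain whose cost is lower by at least $\omega/2-C\beta^2>0$. This contradiction proves (7).

If bump $i$ is first visited at time $k$, choose $v_i$ with $-a_k^\top v_i\ge1/\sqrt n=16\kappa$. By (7), $b_{k'}^\top v_i\ge12\kappa$ at every later visit. For unvisited bumps choose $v_i$ arbitrarily. Finally, choose $v_0$ with $b_0^\top v_0\ge16\kappa$.

With respect to $f'$, the defect at time $k\ge L$ is $w_k+\sum_it_i\varphi_i(z_{k-1})v_i$. The sum has at most $C$ nonzero terms. Merge $w_k$ with a term for which $\varphi_i(z_{k-1})=1$, noting that $|w_k|\le\kappa t_i/2$. Each resulting term lies in $-\mathcal C(a_k)$ at a first visit, and in $\mathcal C(b_k)$ at a later one.

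Remove these terms one at a time by Lemma 3. Each entry is changed at most $C$ times, so it stays within $C\beta\le c_0s^2/2$ of its original value, and the lemma remains applicable. The total cost increase is at most $CN\bar t/\beta^2$.

The remaining defects, at times $1\le k<L$, are at most $C\bar t$. Remove them in decreasing order of $k$ by moving $z_{k-1}$, using the rank condition and the inverse function theorem. This changes $x_0$ and the cost by at most $C\bar t$.

Relative to the initial state $x+C_1\bar tv_0$, the only defect is now $w_0=C_1\bar tv_0+O(\bar t)$. For large $C_1$ it lies in $\mathcal C(b_0)$, and its norm is at most $CDt_{\max}\le\beta^4$. Lemma 3(b) removes it. Altogether the cost has increased by at most $C\bar t/(\omega\beta^2)\le\bar t/\rho$. ∎

Put $\bar V=\min\{V,2\bar J\}$ and $\bar V_\varepsilon=\min\{V_\varepsilon,2\bar J\}$, and set $\bar V=2\bar J$ outside $\mathcal Z_x$.

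**Theorem 1 (Cost Sensitivity).** There is a moderate $\Lambda_0$ such that, for every $\varepsilon>0$,
$$\mathbb E\Big[\mathbf 1_{\mathcal N}\int_{\mathcal Z_x}(\bar V-\bar V_\varepsilon)\,dx\Big]\le\Lambda_0\,\varepsilon .$$

*Proof.* The directions in Lemma 4 depend on the plant and can take exponentially many values. We therefore average over one bump at a time.

Let $\theta_i\in\sigma\rho^{r+1}[-1,1]^n$ be the constant coefficient of $\varphi_i$ in $f$. Condition on all other coefficients. The pair $\zeta=(\theta,x)$ ranges over a box $\mathcal Q$. The function $\bar V$ is defined and measurable for all $\zeta$, also outside $\mathcal Q$.

Put $t=2\varepsilon/\kappa$ and $q=\lfloor t_{\max}/t\rfloor$. We take $\Lambda_0=CD/t_{\max}$, so the claim is trivial unless $q\ge1$. Let $\Omega_i$ consist of the $4n^2$ directions that add $v$ to $\theta_i$ and $C_1v'$ to $x$, where $v,v'$ are signed coordinate vectors. Define
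$$U_D=\bar V,\qquad U_{i-1}(\zeta)=\min_{e\in\Omega_i}\ \max_{1\le j\le q}\big[U_i(\zeta+jte)-jt/\rho\big].$$
Since $Dt_{\max}/\rho\le1$, all $U_i$ take values in $[-1,1]$.

On $\mathcal N$, choosing the directions of Lemma 4 shows that $U_0\le\bar V_\varepsilon$. This inequality is immediate when $\bar V_\varepsilon=2\bar J$. Hence
$$\mathbf 1_{\mathcal N}(\bar V-\bar V_\varepsilon)\le\sum_{i=1}^D\sum_{e\in\Omega_i}W_{i,e},\qquad W_{i,e}(\zeta)=\Big(U_i(\zeta)-\max_{1\le j\le q}\big[U_i(\zeta+jte)-jt/\rho\big]\Big)_+ .$$

Fix $i,e,\zeta$, and let $m_j=\max_{j\le k\le q}[U_i(\zeta+kte)-kt/\rho]$. For $0\le j<q$ we have $W_{i,e}(\zeta+jte)\le m_j-m_{j+1}$. Therefore
$$\sum_{j=0}^{q-1}W_{i,e}(\zeta+jte)\le m_0-m_q\le3 .$$

Integrate this over $\bigcup_{j<q}(\mathcal Q-jte)$. That set has volume at most $C\operatorname{vol}\mathcal Q$, because $e$ has two nonzero coordinates and $qt\le\sigma\rho^{r+1}$. So the mean of $W_{i,e}$ over $\mathcal Q$ is at most $C/q$. Summing over $i$ and $e$ gives the bound $CD/q\le CD\varepsilon/t_{\max}$. ∎

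### 3.3 Regularity of the NMPC Law

**Theorem 2 (Regularity along Optimal Trajectories).** Suppose that Assumptions 1–3 hold and $\sigma\le c$. There is a moderate $\Lambda\ge1/\omega$ such that, with probability at least $1-\delta$, there is a set $\mathcal G\subseteq\mathcal F$ with $\operatorname{vol}(\mathcal F\setminus\mathcal G)\le\delta$ and the following properties for every $x\in\mathcal G$.

1. Problem 1 has a unique minimizer $\boldsymbol z^*$, of some length $N$. Each of its windows satisfies $\mathrm{sv}_n(G)\ge1/\Lambda$.
2. For $\varepsilon\le1/\Lambda$, every $\varepsilon$-optimal chain from $x$ has length $N$ and is entrywise within $\Lambda\sqrt\varepsilon$ of $\boldsymbol z^*$.
3. For each $k\le N$ and each initial state in $x_k^*+\mathcal B(1/\Lambda)$, the minimizer is unique and has length $N-k$. Both $\boldsymbol u^*$ and $V$ are $\Lambda$-Lipschitz on this ball.

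*Proof.* Take $\Lambda_0\ge1$ and put
$$\Lambda_1=\Lambda_0/\delta^2,\qquad\tau=\min\{s,\omega/(10\Lambda_1)\},\qquad\varepsilon_0=c(\tau^{a_1}/\Lambda_1)^2 .$$
Work on the two events of Lemma 2. Measure sets of pairs $(\xi,x)$ by probability times volume. By Theorem 1 and Markov's inequality, all pairs with $x\in\mathcal F$, except a set of measure $2\delta^2$, satisfy
$$V_\varepsilon(x)\ge V(x)-\Lambda_1\varepsilon\qquad\text{for }\varepsilon\in\{2\tau,\varepsilon_0\}.\tag{8}$$
Below, $\Lambda$ denotes a moderate number that is enlarged a bounded number of times.

*Step 1: separation.* The states of an $(\varepsilon_0/2)$-optimal chain are pairwise more than $\tau$ apart. Otherwise, deleting the steps between two close states gives a $2\tau$-chain of cost at most $V(x)+\tau-\omega/2$. This contradicts (8).

*Step 2: controllability.* Every window of such a chain satisfies
$$\mathrm{sv}_n(G)\ge\sqrt{\varepsilon_0}.\tag{9}$$
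Suppose not. Then $|Gv|\le\sqrt{\varepsilon_0}|v|$ on a subspace of codimension $n-1$. By Step 1 and Lemma 2(b), this subspace contains a unit vector $v$ with $gv\le-\tau^{a_1}/2$.

Add $c'\sqrt{\varepsilon_0}\,v$ to the inputs of the window, where $c'$ is a small constant. The end state moves by at most $\varepsilon_0/2$, which we treat as an additional defect. The result is an $\varepsilon_0$-chain of cost at most
$$V(x)+C\varepsilon_0-c'\tau^{a_1}\sqrt{\varepsilon_0}/2<V(x)-\Lambda_1\varepsilon_0 .$$
This again contradicts (8).

*Step 3: isolation.* Choose a dyadic $\rho'\ge c\tau$ whose bumps have support of diameter less than $\tau$. Let $\vartheta$ collect the at most $C\tau^{-d}$ relevant coefficients of $\xi^l$ at this scale.

The cost of each trajectory is affine in $\vartheta$. Thus $V(x)$ is concave in each $\vartheta_j\in[-3,3]$, with values in $[0,1]$. Its second derivative is a measure of total mass at most $2$ on $[-2,2]$. The Hardy–Littlewood maximal function of this measure exceeds $\Lambda$ on a set of length at most $C/\Lambda$. After discarding pairs $(\xi,x)$ of measure $\delta^2$, we therefore have
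$$2V(x;\vartheta)-V(x;\vartheta+te_j)-V(x;\vartheta-te_j)\le\Lambda t^2$$
for all $j$ and all $t\in(0,1]$.

Let $\boldsymbol z,\boldsymbol z'$ be exact trajectories from $x$ of cost at most $V(x)+\varepsilon$, with $0<\varepsilon\le\varepsilon_0/2$. Use one as a candidate at $\vartheta+te_j$ and the other at $\vartheta-te_j$, with $t=\sqrt\varepsilon$. This gives
$$|\partial_{\vartheta_j}J(\boldsymbol z)-\partial_{\vartheta_j}J(\boldsymbol z')|\le(2+\Lambda)\sqrt\varepsilon .$$
Divide by the amplitude $\sigma\omega(\rho')^{r+1}$. For each $i$, the sums
$$\sum_k\varphi(z_k/\rho'-i),\qquad\sum_k\varphi(z_k/\rho'-i)(z_k/\rho'-i)$$
then differ from those of $\boldsymbol z'$ by at most $\Delta=\Lambda\sqrt\varepsilon$. By Step 1, each sum has at most one nonzero term.

Assume $\Delta\le c\tau$. Using a bump that equals one at $z_k$, we find a point $z'_j$ within $C\Delta$ of $z_k$. Induction on $k$ shows that $j=k$. Indeed, $x'_0=x_0$, and a match at time $k-1$ gives $|x'_k-x_k|\le C'\Delta$. Then $|x_j'-x_k'|<\tau$, which forces $j=k$ by Step 1. The constant $C$ comes from the bump each time, so it does not grow with $k$.

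By symmetry the two lengths agree. This proves property 2 for exact trajectories. Letting $\varepsilon\to0$ proves uniqueness, and (9) completes property 1.

*Step 4: chains.* Cut an $\varepsilon$-optimal chain, with $\varepsilon\le c\varepsilon_0$, into consecutive windows and a remainder shorter than $L$. Replace its initial state by $x$. By (9) and the inverse function theorem, an input change of size $\Lambda\varepsilon$ steers each window exactly to the first state of the next piece. Keep the inputs in the remainder.

This gives a $\Lambda\varepsilon$-optimal trajectory within $\Lambda\varepsilon$ of the chain, so property 2 follows from Step 3. Applied to a tail of $\boldsymbol z^*$, the same construction gives
$$V(x')\le V(x_k^*)+\Lambda|x'-x_k^*|\qquad\text{for }|x'-x_k^*|\le1/\Lambda .\tag{10}$$

*Step 5: Lipschitz dependence.* Append any minimizer from $x'$ to $z_0^*,\dots,z_{k-1}^*$. By (10), the result is a $\Lambda|x'-x_k^*|$-optimal chain. By property 2, after enlarging $\Lambda$, that minimizer has length $N-k$ and lies within $\Lambda|x'-x_k^*|^{1/2}$ of the tail of $\boldsymbol z^*$. This settles the case $k=N$.

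For $k<N$, regard the horizon-$(N-k)$ problem as a nonlinear program in states and inputs, with the dynamics as equality constraints. The bounds given by $\mathcal Z$ are inactive, and the dimension is moderate. At the optimal tail:

- The linearization of Step 4 gives a right inverse of the constraint Jacobian with moderate norm. The multiplier is therefore moderate.
- Property 2 gives quadratic growth along feasible curves. The Hessian of the Lagrangian is therefore at least $1/\Lambda$ on the kernel of that Jacobian.

It follows that the Karush–Kuhn–Tucker (KKT) matrix has an inverse of moderate norm. Since the data are $C^3$, this matrix also has a moderate local Lipschitz constant. The contraction principle gives a ball of inverse-moderate radius that contains exactly one KKT pair for each $x'$ with $|x'-x_k^*|\le1/\Lambda$. This pair is $\Lambda$-Lipschitz in $x'$.

At each global minimizer from $x'$, the constraint Jacobian still has a moderate right inverse. So the minimizer has a multiplier, which lies within $\Lambda|x'-x_k^*|^{1/2}$ of the original one. After a final enlargement of $\Lambda$, it must coincide with the local solution. This proves property 3.

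The discarded pairs have measure at most $3\delta^2$. The probability that the discarded states have volume above $\delta$ is thus at most $3\delta$. Lemma 2 contributes a further $2\delta$. Replacing $\delta$ by $\delta/5$ completes the proof. ∎

### 3.4 Constraint Satisfaction and Stability Analysis

Fix $\Lambda$ and a realization as in Theorem 2. Prescribe the error bound $\bar e_{\rm pre}=c\Lambda^{-6}$, whose inverse is moderate.

**Theorem 3 (Constraint Satisfaction and Stability).** Let $x_0\in\mathcal G$ have optimal horizon $N$. Suppose that the approximation error is at most $\bar e\le\bar e_{\rm pre}$ at the closed-loop states outside $\mathcal X_f$. Then the closed loop under (1) satisfies the state and input constraints at all times and enters $\mathcal X_f$ by time $N$. It converges to the asymptotically stable equilibrium $x_e$. The cost incurred before entry is at most $V(x_0)+C\Lambda^2\bar e$.

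*Proof.* Up to the entry time, let $\boldsymbol z^{(k)}$ consist of the first $k$ closed-loop steps followed by the minimizer from $x_k$. We show by induction that it is $\varepsilon_k$-optimal, with $\varepsilon_k=Ck\Lambda\bar e$. This holds for $k=0$.

Suppose that it holds for some $k\le N\le2\Lambda$. By property 2, $\boldsymbol z^{(k)}$ has length $N$, and its distance from $\boldsymbol z^*$ is at most
$$\Lambda\sqrt{\varepsilon_k}\le C\Lambda^2\sqrt{\bar e}\le1/(2\Lambda).\tag{11}$$
Its cost is at most $2\bar J$, so it satisfies all constraints and ends in $\mathcal X_f$. In particular, $x_k\notin\mathcal X_f$ implies $k<N$.

In that case, the input error changes the stage cost and the next state by at most $C\bar e$. The predicted and actual next states both lie in $x_{k+1}^*+\mathcal B(1/\Lambda)$, where $V$ is $\Lambda$-Lipschitz. Thus $\boldsymbol z^{(k+1)}$ has one new defect, of size at most $C\bar e$, and costs at most $C\Lambda\bar e$ more. This completes the induction.

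After entry, the terminal law is admissible and contracts $\mathcal X_f$ to $x_e$. ∎

### 3.5 Training and A Posteriori Verification

**Theorem 4 (Polynomial Training).** In the setting of Section 3.4, let $h=c\bar e_{\rm pre}/\Lambda$. Draw $Ch^{-n}\log(1/(h\delta))$ independent uniform states in $\mathcal X$, and label them with arbitrary global minimizers of Problem 1. From these data one can construct a ReLU network with at most $Ch^{-n}$ hidden neurons and the following property.

With probability at least $1-\delta$ over the samples, the error of the whole predicted sequence is at most $\bar e_{\rm pre}$ along the closed loop from every $x_0\in\mathcal G$, until it enters $\mathcal X_f$. The sample size and the network size are moderate.

*Proof.* Give each node $q\in h\mathbb Z^n\cap\mathcal Z_x$ the label $\boldsymbol u_q$ of its nearest sample, and define
$$\boldsymbol u^{\rm nn}(x)=\sum_q\phi\Big(\frac{x-q}{h}\Big)\boldsymbol u_q,\qquad\phi(y)=\big(1-\max\{0,y_1,\dots,y_n\}+\min\{0,y_1,\dots,y_n\}\big)_+ .$$
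Here $\phi$ is the nodal basis function of the standard triangulation of the grid. It is a ReLU network of constant size, and its translates form a partition of unity.

Except with probability $Ch^{-n}e^{-cN_sh^n}\le\delta$, where $N_s$ is the sample size, every ball $q+\mathcal B(h)\subseteq\mathcal X$ contains a sample.

Let $x$ be within $1/(2\Lambda)$ of a state $x_k^*$ on an optimal trajectory from $\mathcal G$. Then $\boldsymbol u^{\rm nn}(x)$ is a convex combination of labels of states within $Ch$ of $x$. These states lie in $x_k^*+\mathcal B(1/\Lambda)\subseteq\mathcal X$. By property 3, the error at $x$ is at most $C\Lambda h\le\bar e_{\rm pre}$. By (11), this bound applies at each step of the induction in Theorem 3. ∎

**Remark 2 (Termination of the verification).** Let $\mu$ be the probability that a uniform initial state in $\mathcal F$ passes the closed-loop error test of [1], with a time limit of at least $2/\omega$. Theorem 4 gives $\mu\ge1-\delta/\operatorname{vol}\mathcal F$.

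For a target $\mu_d<1$, suppose that $\delta\le(1-\mu_d)\operatorname{vol}\mathcal F/2$. By Hoeffding's inequality, the empirical Bernstein test of [1] at significance level $\eta_d$ accepts with probability at least $1-\delta$ after $C(1-\mu_d)^{-2}\log(2/(\delta\eta_d))$ trajectories. With the interpolation above as the training step, a single round of moderate size therefore succeeds with high probability.

## 4 Examples

### 4.1 The Perturbation Is Necessary

Let $\mathcal X=[-3,3]$, $\mathcal U=[-2,2]$ and $0<\tau\le1/10$. Consider
$$f_0(x,u)=1-\tau+(2-\tau)e^u(x-1)+(1-u^2)^2 .$$
Here $\partial_xf_0>0$, and $x\mapsto f_0(x,x)$ vanishes at zero together with its derivative. So Assumptions 1 and 2 hold with $K=1$, and with $M$ and $\mathcal X_f\subset(-1,1)$ independent of $\tau$.

**Theorem 5 (Exponential Accuracy in the Worst Case).** Let $f$ be continuous with $|f-f_0|\le\tau/2$.

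1. Every $x_0\in[1,2]$ can be steered to the origin in $C\log(1/\tau)$ steps, with $x_k\in[0,2]$ and $|u_k|\le1$.
2. For every controller and every such $x_0$, input errors of size at most $\sqrt{2\tau}$ can prevent the state from reaching $\mathcal X_f$ admissibly.

*Proof.* In the coordinate $y=x-1$,
$$y^+=(2-\tau)e^uy+(1-u^2)^2-b(y,u),\qquad\tau/2\le b\le3\tau/2 .$$

For $y\ge0$, the input $u=-1$ gives $-3\tau/2\le y^+\le0.74y-\tau/2$. So $y$ enters $[-3\tau/2,0]$ in $O(\log(1/\tau))$ steps. For $y\le0$, the input $u=1$ gives $y^+\le4y-\tau/2$. After $O(\log(1/\tau))$ further steps, this input would give $y^+\le-1$. At that step $u=-1$ would give $y^+>-1$, so an intermediate input gives $y^+=-1$ exactly.

For the second claim, an error of size at most $\sqrt{2\tau}$ can place the applied input at distance at least $\sqrt{2\tau}$ from $\{-1,1\}$. Then $(1-u^2)^2\ge2\tau$, and $y\ge0$ implies $y^+\ge0$. ∎

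Taking $f=f_0$ and $\tau=e^{-cN_p}$ gives a feasible set of unit length on which every controller needs exponentially small errors. Taking $\tau=C\sigma$ shows that no tolerance of larger order than $\sqrt\sigma$ can hold for all perturbed plants.

### 4.2 The Perturbation Does Not Create Incremental Stabilizability

For $f_0(x,u)=2x+\sin u$, the equations $f=x$ and $\partial_uf=0$ have a nondegenerate solution at $(1,-\pi/2)$. It persists under every small $C^2$ perturbation. Each perturbed plant therefore has an equilibrium whose linearization is unstable and uncontrollable.

If this point is interior to the constraints, local incremental stabilizability with exponential decay and Lipschitz feedback fails with probability one. Theorems 2–4 still apply, because they establish controllability only along typical optimal trajectories.

## 5 Conclusions

In fixed dimension, a small smooth perturbation makes the penalized variable-horizon NMPC of any plant satisfying Assumptions 1 and 2 polynomially well conditioned, with high probability and along most optimal trajectories. The nominal controller then tolerates inverse-polynomial approximation errors, and one continuous network attains them from polynomially many samples. For unperturbed plants, exponentially small errors can be unavoidable.

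The exponents obtained here are very large, so the results describe scaling and do not give practical tolerances. The perturbation does not preserve special structure such as control-affinity. The labels must be globally optimal, and the network is obtained by interpolation, with no claim about gradient training. Short fixed receding horizons and active hard constraints in the optimization are not covered.
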